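# Finitely Many Continuous Estimating Equations Cannot Guarantee 50% Breakdown in Regression

Claude

*Autonomous unpublished manuscript*

Least median of squares reaches a 50% breakdown point by giving up the sum over the observations. We show that some such step is unavoidable. Consider regression with $p\ge2$ coefficients, including an intercept. Take any regression and scale equivariant system of $N$ estimating equations that are continuous in the observation, with arbitrary auxiliary unknowns. Require that a root exist, and that all roots give bounded coefficients, when any distribution with a density is contaminated. Then the tolerable contamination is at most $N/(2N+1)$. In simple regression, the number of equations needed to come within $\delta$ of 50% has exact order $1/\delta$. For general $p$ it is at least $(16\delta\sqrt p)^{-p/2}-1$, and $3(e/\delta)^p$ equations with a unique root are enough. The continuity assumption cannot be dropped.

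KEY WORDS: Breakdown point; $M$ estimator; Least median of squares; Multiple roots; Geodesic convexity.

## 1. INTRODUCTION

Consider the linear model $y=x\theta+e$, where $x=(x_1,\dots,x_{p-1},1)$. We write $u=(x_1,\dots,x_{p-1},y)\in\mathbb R^p$ for an observation. Most classical estimators of $\theta$ solve equations of the form

$$\sum_{i=1}^n\psi(u_i,\eta)=0,\tag{1.1}$$

in which $\eta$ contains $\theta$ and possibly some auxiliary quantities. Least squares needs none of these. An $M$ estimator adds an error scale, and a generalized $M$ estimator adds a scatter matrix from which leverage weights are computed.

These additions brought only modest protection against outliers. Maronna (1976) showed that monotone $M$ estimators of scatter have a breakdown point of order at most $1/p$. Maronna, Bustos, and Yohai (1979) found the same limitation for generalized $M$ estimators of regression. Exact values for scatter were obtained by Tyler (1986) and by Dümbgen and Tyler (2005).

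The value 50% was reached by leaving (1.1). Siegel (1982) used nested medians. Rousseeuw (1984) obtained full equivariance by minimizing the median of the squared residuals, the LMS method. The later $S$ and $MM$ estimators (Rousseeuw and Yohai 1984; Yohai 1987) do satisfy smooth equations. But these equations have several roots, and a global search is needed to select a good one. Global searches are costly, and their outcome can be unstable (Hettmansperger and Sheather 1992). This has motivated work on smoother high breakdown functionals (Davies 1993, 1998) and on $M$ functionals with a unique root (Kent and Tyler 1991; Dudley, Sidenko, and Wang 2009).

It remains to ask whether the sum really had to go. The bounds of order $1/p$ concern equations of a particular form. They say nothing about systems that also estimate higher moments, several scales, or a long chain of preliminary fits.

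In this article we allow all such systems and only count their equations. Section 2 shows that, for $p\ge2$, no finite equivariant system that is continuous in $u$ can guarantee a 50% breakdown point at all distributions with a density. It also bounds the cost of approaching 50%, and the bound has the right order in simple regression. Section 3 gives explicit systems showing that the cost of coming within $\delta$ of 50% is $\delta^{-\Theta(p)}$, uniformly in $p$ and $\delta\le1/(256p)$. Section 4 discusses related work and what remains open. All proofs are in the Appendix.

## 2. BREAKDOWN PROPERTIES OF ESTIMATING EQUATIONS

A *system of $N$ equations* consists of an arbitrary set of parameter values $\eta$, a map $\eta\mapsto\theta(\eta)\in\mathbb R^p$, and Borel functions $\psi(\cdot,\eta):\mathbb R^p\to\mathbb R^N$. We call $\eta$ a *root at* a distribution $P$ if $E_P\psi(u,\eta)$ exists and is zero. Put

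$$T(P)=\{\theta(\eta):\eta\text{ is a root at }P\}.$$

The system is *continuous* if each $\psi(\cdot,\eta)$ is continuous. It is *equivariant* if replacing $y$ by $sy+xb$, with $s\neq0$, changes $T(P)$ into $sT(P)+b$.

Nothing is assumed about the dependence on $\eta$, and the root need not be unique. A finite chain of estimators, each using the preceding ones, is a single system. A side condition $E_Pg(u,\eta)\le0$ counts as one equation, because its left side can be made a new unknown.

We say that the system *withstands $\epsilon$ at $F$* if two conditions hold:

1. Every distribution $P=(1-\epsilon)F+\epsilon G$, with $G$ arbitrary, has a root.
2. The union of the corresponding sets $T(P)$ is bounded.

The *guaranteed breakdown point* is

$$\epsilon^*=\sup\{\epsilon:\text{ the system withstands }\epsilon\text{ at every }F\text{ with a density}\},\tag{2.1}$$

with $\sup\emptyset=0$. For a uniquely solvable system this is the usual contamination breakdown point, minimized over $F$. Having a density plays the role of the general position assumption under which the LMS has breakdown point 50%.

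**Theorem 1.** *Let $p\ge2$. Every continuous equivariant system of $N$ equations satisfies*

$$\epsilon^*\le\frac N{2N+1}.\tag{2.2}$$

*Moreover, for every integer $d$ with $2\le d\le p$,*

$$\epsilon^*\le\frac12-\frac{(N+1)^{-2/d}}{16\sqrt d}.\tag{2.3}$$

The reason is as follows. Put almost half of the mass at one point and spread the rest smoothly. If the system is to withstand this contamination, it must have a root there. But $N$ averages cannot exclude that a small part of the smooth mass lies on a hyperplane through the point. By continuity, they also cannot tell the point from a small cluster inside that hyperplane. The same root therefore serves for distributions in which a majority follows the hyperplane with arbitrarily small errors. This happens for many hyperplanes, and the root cannot fit them all.

The size of the "small part" is given by the next lemma.

**Lemma 1.** *Let $U$ be uniform on the closed unit ball $B$ of $\mathbb R^d$. Let $V$ be a linear space of continuous functions on $B$ that contains the constants and has dimension at most $M$. Put*

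$$\beta=\frac1M\quad(d=2),\qquad\beta=\frac{M^{-2/d}}{4\sqrt d}\quad(d\ge3).$$

*For a set of unit vectors $h$ of positive measure, there is a distribution $R$ on $B\cap h^\perp$ such that $\beta E_Rf\le E_Uf$ for all nonnegative $f\in V$.*

*Remark 1.* Suppose that a 50% breakdown estimator, such as a smooth $S$ estimator, always solves a continuous equivariant system. By Theorem 1, that system has other roots which break down, at some $F$, under less than 50% contamination. Adding finitely many continuous side conditions cannot remove all of them, as long as the system stays equivariant and solvable.

*Remark 2.* The condition $p\ge2$ is needed. For $p=1$, the two Cauchy likelihood equations for location and scale have breakdown point 50% (Dümbgen and Tyler 2005).

For $0<\delta<\frac12$, let $N_p(\delta)$ be the smallest number of equations in a continuous equivariant system with $\epsilon^*\ge\frac12-\delta$.

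**Theorem 2.** *For each $p\ge2$ there is a constant $C_p$ such that $N_p(\delta)\le C_p\,\delta^{-(p-1)}$ for all $0<\delta<\frac12$.*

The system behind Theorem 2 has many roots, and its parameter is a function. Its purpose is to show how far Theorem 1 could be improved. Theorem 3 below gives an explicit system with a unique root. Together these results yield the following.

**Corollary 1.** *In simple regression,*

$$\frac1{4\delta}-\frac12\le N_2(\delta)\le\frac{C_2}\delta .$$

*For every $p\ge2$,*

$$(16\delta\sqrt p)^{-p/2}-1\le N_p(\delta)\le3(e/\delta)^p.\tag{2.4}$$

The left side of (2.4) is at least $2^{p/2}-1$ when $\delta\le1/(32\sqrt p)$. It is at least $\delta^{-p/4}-1$ when $\delta\le1/(256p)$. In the latter range, $\log N_p(\delta)$ therefore lies between two absolute constant multiples of $p\log(1/\delta)$.

## 3. EXAMPLES

Our first example has the layout of a generalized $M$ estimator: scatter estimation followed by weighted least squares. Fix $k\ge1$ and put $z=(x,y)^t\in\mathbb R^{p+1}$. Let $v=v(z)$ be the vector of the $D=\binom{p+k}p$ monomials of degree $k$ in $z$. Its Jacobian $J(z)$ is a $D\times(p+1)$ matrix of full column rank.

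For a positive definite $S$ and a positive semidefinite $X$, the *parallel sum* (Anderson and Duffin 1969) is

$$S:X=S-S(S+X)^{-1}S=X-X(S+X)^{-1}X.$$

It is increasing in both arguments. Given $a>0$, we solve three equations in turn, for positive definite matrices $\Sigma$ and $\Omega$ and for $\theta$:

$$E_P\,\frac{vv^t}{1+v^t\Sigma^{-1}v}=a\Sigma,\tag{3.1}$$

$$E_P\,[\Omega:G(z)]=\tfrac12\Omega,\qquad G(z)=\frac{J(z)^t\Sigma^{-1}J(z)}{v^t\Sigma^{-1}v},\tag{3.2}$$

$$E_P\,\frac{x^t(y-x\theta)}{1+z^t\Omega z}=0.\tag{3.3}$$

Equation (3.1) defines a multivariate $t$ scatter matrix of the monomials. This matrix itself breaks down easily. The point is that contamination can destroy only a limited share of its directions. The surviving directions keep $G(z)$ nondegenerate at most good observations. Equation (3.2) is a smooth median of the matrices $G(z)$, and (3.3) uses it to downweight outliers.

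Both sides of (3.1) lie in the linear span of the matrices $vv^t$, which has dimension $\binom{p+2k}p$. We restrict $\Sigma$ to this span. The numbers of equations and of unknowns are then both

$$N=\binom{p+2k}p+\binom{p+2}2+p.\tag{3.4}$$

**Theorem 3.** *Let $p\ge2$ and $a=(p+k)/((p+2k)D)$. The system (3.1)–(3.3) is continuous and equivariant, also under affine transformations of the carriers. It has at most one root at any $P$, and*

$$\epsilon^*\ge\frac k{p+2k}.$$

*Equations (3.1) and (3.2) are the stationarity conditions of geodesically convex problems. When a root exists, their fixed point iterations converge from every positive definite starting value.*

Table 1 compares this guarantee with (2.2).

*Table 1. Breakdown Points in Simple Regression*

| $k$ | $N$ | Guaranteed by Theorem 3 | Ceiling (2.2) |
|---|---|---|---|
| 1 | 14 | 25.0% | 48.3% |
| 2 | 23 | 33.3% | 48.9% |
| 4 | 53 | 40.0% | 49.5% |
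| 9 | 198 | 45.0% | 49.9% |

Our second example shows that Theorem 1 depends on continuity. Take $k=2p$. Regard $a>0$ and a proper linear subspace $L$ of $\mathbb R^D$ as further unknowns, and add the single discontinuous equation

$$P(v\notin L)=\tfrac43\,a\operatorname{codim}L.\tag{3.5}$$

**Theorem 4.** *With $k=2p$, the system (3.1)–(3.3), (3.5) is equivariant and withstands every $\epsilon<\frac12$ at every $F$ with a density.*

Equation (3.5) can tell an exact point mass from a very small cluster. That is the distinction which continuous equations cannot make.

## 4. RELATED APPROACHES

Counting the averages needed to identify a functional is the subject of elicitation complexity (Frongillo and Kash 2021). Here no particular functional is prescribed, and only a robustness property is required.

Hiding structure in a random direction, so that few averages detect it, is a standard device in statistical query lower bounds (Diakonikolas, Kane, and Stewart 2017). Our equations must be matched exactly and have no given normalization. We handle this with the basis of Lewis (1978). The Fourier estimate in Lemma 1 is the classical smoothing property of integrals over hyperplanes; see Oberlin and Stein (1982).

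The ingredients of Section 3 also have precursors. The scale-free form of (3.1) is the real analog of the balanced metrics of Donaldson (2009). Pauwels and Lasserre (2016) used inverse moment matrices to detect outliers. Vidal, Ma, and Sastry (2005) recovered subspaces by differentiating polynomials at the data. Equation (3.2) defines the matrix mean of Chebbi and Moakher (2012) and Sra (2016). Geodesic convexity in scatter estimation is surveyed by Dümbgen, Pauly, and Schweizer (2015).

Several limits of the results should be noted. They concern the contamination breakdown point of functionals, in the worst case over distributions with a density. The design that causes failure in Theorem 1 depends on the system, and no claim is made about a fixed design such as the normal. For $p\ge3$, the exponent of $1/\delta$ in $N_p(\delta)$ is only located between $p/2$ and $p-1$. Finally, we do not know whether $N_p(\delta)$ grows exponentially in $p$ when $\delta$ is held fixed.

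## APPENDIX

### Proof of Lemma 1

Since $\beta$ decreases in $M$, we may assume that $\dim V=M$.

*1. Choice of a basis.* Consider the vectors $\mathbf f=(f_1,\dots,f_M)^t\in V^M$ with $E_U|\mathbf f|\le1$. Choose one whose determinant, relative to a fixed basis, is largest in absolute value. It is a basis, and $S=|\mathbf f|$ satisfies $E_US=1$. Because $1\in V$, we have $S>0$ on $B$.

The function $A\mapsto\log|\det A|-M\log E_U|A\mathbf f|$ is maximal at $A=I$. Differentiating gives $M\,E_U[\mathbf f\mathbf f^t/S]=I$. For a nonnegative $f=c^t\mathbf f$ we have $f\le|c|S$, and so $|c|^2=M\,E_U[f^2/S]\le M|c|\,E_Uf$. Thus

$$|c|\le M\,E_Uf.\tag{A.1}$$

*2. The case $d=2$.* Let $R_h$ have density $|t|$, $-1\le t\le1$, on the diameter $B\cap h^\perp$. The average of $R_h$ over $h$ is $U$. Hence $E_{R_h}S\le1$ on a set of positive measure. For these $h$, (A.1) gives $E_{R_h}f\le M\,E_Uf$.

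*3. The case $d\ge3$.* Let $\nu$ be the volume of $B$, and let $E_h$ denote the average over unit vectors. Put

$$\chi=\frac{1_B}{\nu(1+S)},\qquad Z(h)=\int_{h^\perp}\chi .$$

Jensen's inequality gives $\int\chi\ge\frac12$. Polar coordinates and the log-convexity of $\Gamma$ then give

$$E_hZ=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\int\frac{\chi(u)}{|u|}\,du\ge\frac12\sqrt{\frac{d-2}{2\pi}}\ge\frac{\sqrt d}9.\tag{A.2}$$

Let $\mathbf g(\xi)=\int\chi(u)\mathbf f(u)e^{-i\xi\cdot u}du$. Since $S^2/(1+S)^2\le S/4$, Plancherel's theorem yields $\int|\mathbf g|^2\le(2\pi)^d/(4\nu)$. Put $\kappa=dM^{2/d}$ and

$$W(h)=\frac\kappa\pi+\frac M{2\pi}\int_{|\tau|>\kappa}|\mathbf g(\tau h)|\,d\tau .$$

The unit sphere has area $d\nu$. By the Cauchy–Schwarz inequality,

$$E_h\int_{|\tau|>\kappa}|\mathbf g(\tau h)|\,d\tau=\frac2{d\nu}\int_{|\xi|>\kappa}|\mathbf g(\xi)|\,|\xi|^{1-d}d\xi\le\frac{(2\pi)^{d/2}\kappa^{1-d/2}}{\nu\sqrt{d(d-2)}}.$$

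Now $(2\pi)^{d/2}/\nu=2^{d/2}\Gamma(d/2+1)\le d^{d/2}$. Therefore

$$E_hW\le\frac\kappa\pi\Big(1+\frac1{2\sqrt3}\Big)\le\frac49\,dM^{2/d}.\tag{A.3}$$

By (A.2) and (A.3), $E_h(Z-\beta W)\ge0$. So there is a set of $h$ of positive measure on which $W(h)<\infty$ and $Z(h)\ge\beta W(h)>0$.

Fix such an $h$ and a nonnegative $f=c^t\mathbf f$. The function $t\mapsto\int_{h\cdot u=t}\chi f$ is continuous with compact support. Its Fourier transform $c^t\mathbf g(\tau h)$ is integrable and bounded in modulus by $E_Uf$. Apply Fourier inversion at $t=0$, using this bound for $|\tau|\le\kappa$ and (A.1) for $|\tau|>\kappa$. The result is

$$\int_{h^\perp}\chi f\le W(h)\,E_Uf.$$

The distribution $R$ with density $\chi/Z(h)$ on $h^\perp$ has the required property. ∎

### Proof of Theorem 1

Fix $d$, and let $\beta$ be as in Lemma 1 with $M=N+1$. Let $K=[-1,1]^{p-d}\times B$, where the ball occupies the last $d$ coordinates of $u$. These include $y$. Let $U$ now be uniform on $K$.

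Take $0<\epsilon<\epsilon^*$, and let $\Delta_0$ be the point mass at the origin. The distribution

$$P=(1-\epsilon)U+\epsilon\Delta_0$$

has a root $\eta$. Let $V$ be the space of functions on $K$ spanned by $1$ and the components of $\psi(\cdot,\eta)$.

Average these functions over the first $p-d$ coordinates and apply Lemma 1. Take the product of each resulting distribution with the uniform distribution on the cube. The vertical hyperplanes form a null set. We thus obtain infinitely many hyperplanes $H=\{y=x\theta_H\}$ through the origin, each with a distribution $R$ on $H\cap K$ such that $\beta E_Rf\le E_Uf$ for all nonnegative $f\in V$.

Put $m=\epsilon+(1-\epsilon)\beta$, and suppose that

$$m>1-\epsilon.\tag{A.4}$$

We show that $\theta(\eta)=\theta_H$ for each of these hyperplanes, which is impossible.

*1. A regression model close to $H$.* The distribution $R'=(\epsilon\Delta_0+(1-\epsilon)\beta R)/m$ lives on $H\cap K$. It satisfies $mE_{R'}f\le E_Pf$ for all nonnegative $f\in V$. Let

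$$\mathcal C=\{f\in V:f\ge0,\ E_Pf=1\}.$$

The support of $P$ is $K$, so $E_P|f|$ is a norm on $V$. Hence $\mathcal C$ is compact, and therefore equicontinuous. By (A.4),

$$\sup_{f\in\mathcal C}\,(1-\epsilon)E_{R'}f<1.\tag{A.5}$$

Shrink $R'$ slightly toward the origin, and convolve it with the uniform distribution on a still smaller ball in $H$. Equicontinuity preserves (A.5). We may thus assume that $R'$ has compact support in the interior of $K$, and that $(x_1,\dots,x_{p-1})$ has a density under $R'$.

Draw the carriers from $R'$, and let $e$ be independent of them and uniform on $[-1,1]$. Let $F_s$ be the distribution of $u$ when $y=x\theta_H+se$. For all small $s>0$, $F_s$ lives on $K$, and (A.5) holds with $F_s$ in place of $R'$.

*2. Completing the equations.* For such $s$, consider the linear functional

$$\lambda(f)=E_Pf-(1-\epsilon)E_{F_s}f$$

on $V$. It is nonnegative on nonnegative functions, and $\lambda(1)=\epsilon$. Its norm for the supremum norm is therefore $\epsilon$. By the Hahn–Banach and Riesz theorems, $\lambda(f)=\epsilon E_{G_s}f$ for some distribution $G_s$ on $K$. So $Q_s=(1-\epsilon)F_s+\epsilon G_s$ agrees with $P$ on $V$, and $\eta$ is a root at $Q_s$.

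*3. Rescaling.* Replace $y$ by $(y-x\theta_H)/s$. This turns $F_s$ into the distribution $F$ with $y=e$, which has a density and does not depend on $s$. It turns $Q_s$ into an $\epsilon$-contamination of $F$. By equivariance and $\epsilon<\epsilon^*$, the vector $(\theta(\eta)-\theta_H)/s$ stays bounded as $s\to0$. Hence $\theta(\eta)=\theta_H$.

Thus (A.4) is false, which means that

$$\epsilon\le\frac{1-\beta}{2-\beta}\le\frac12-\frac\beta4 .$$

Let $\epsilon$ increase to $\epsilon^*$. The case $d=2$ gives (2.2), which implies (2.3) for $d=2$. The cases $d\ge3$ give the rest of (2.3). ∎

### Proof of Theorem 2

We identify an affine function $\ell(u)=\ell^tz$ with its coefficient vector in $\mathbb R^{p+1}$.

We use the cutting theorem (Chazelle and Friedman 1990; Matoušek 2002, Sec. 6.5). Given $n$ hyperplanes in $\mathbb R^m$ and $1<r<n$, it divides $\mathbb R^m$ into $O_m(r^m)$ closed, possibly unbounded simplices. The interior of each simplex is met by at most $n/r$ of the hyperplanes.

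**Lemma 2.** *Let $\Lambda$ be a compact $m$-dimensional polytope of affine functions, $m\ge1$. Let $P$ be any distribution, $t>0$, and $0<\gamma<1$. Then $\Lambda$ is a union of $O_m(\gamma^{-m})$ nonempty compact cells $\Delta$ such that*

$$P\Big(\min_{\ell\in\Delta}|\ell(u)|\le t\Big)\le P\Big(\max_{\ell\in\Delta}|\ell(u)|\le2t\Big)+\gamma .$$

*Proof.* Draw $u$ from $P$, and independently draw $\tau$ uniformly from $(-2t,-t)\cup(t,2t)$. In the affine hull of $\Lambda$, the set $\{\ell:\ell(u)=\tau\}$ is almost surely a hyperplane or empty. No single hyperplane has positive probability.

Apply the cutting theorem to a large sample of these sets. The events of meeting the interior of a simplex form a Vapnik–Chervonenkis class. By the uniform law of large numbers, we obtain $O_m(\gamma^{-m})$ simplices whose interiors are each met with probability at most $\gamma/2$. Their nonempty intersections with $\Lambda$ are the cells.

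Suppose that $\min_\Delta|\ell(u)|\le t$ and $\max_\Delta|\ell(u)|>2t$. Then for all $\tau$ of one sign, the hyperplane strictly separates two points of $\Delta$, and so meets the interior of the simplex. Such $u$ therefore have probability at most $\gamma$. ∎

*1. The system.* Let $A$ be a nonsingular matrix with columns $\ell_1,\dots,\ell_{p+1}$, and write $\|\ell\|=\|A^{-1}\ell\|_\infty$. A parameter value is a pair $\eta=(A,\psi)$, with $\psi:\mathbb R^p\to\mathbb R^N$ bounded and continuous, such that every $Q$ with $E_Q\psi=0$ satisfies

$$Q(|\ell_j|\le2)\ge\tfrac12\quad\text{for all }j,\tag{A.6}$$

$$Q(|\ell|\le1)\le\tfrac12+\delta\quad\text{whenever }\|\ell\|\ge9.\tag{A.7}$$

The estimating function at $\eta$ is $\psi$. With $W=(AA^t)^{-1}$ partitioned according to $z=(x,y)^t$, put $\theta(\eta)=W_{xx}^{-1}W_{xy}$. An affine change of $u$ acts as $z\mapsto Cz$. It preserves the parameter set and sends $W$ to $CWC^t$. The system is therefore equivariant.

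*2. All roots are bounded.* Let $F$ have a density, let $\epsilon<\frac12-\delta$, and let $\eta$ be a root at some $Q\ge(1-\epsilon)F$.

By (A.6), $F(|\ell_j|\le2)\ge\frac12-\epsilon$. Since $F(|\ell|\le2)\to0$ as the coefficient vector $\ell$ tends to infinity, $A$ is bounded.

All $\ell$ in some fixed neighborhood of zero satisfy $(1-\epsilon)F(|\ell|\le1)>\frac12+\delta$. By (A.7) they have $\|\ell\|<9$, so $A^{-1}$ is bounded. Both bounds depend only on $F$, $\epsilon$, and $\delta$. Hence $\theta(\eta)$ is bounded.

*3. A root exists.* Let $P\ge(1-\epsilon)F$. The set $\{\ell:P(|\ell|\le1)\ge\frac12\}$ is compact and contains a neighborhood of zero. Choose the columns of $A$ in this set so as to maximize $|\det A|$. By Cramer's rule, every member of the set has $\|\ell\|\le1$. In particular, the constant function $1$ has norm at most one, and

$$P(|\ell|\le t)<\tfrac12\quad\text{if }\|\ell\|>t.\tag{A.8}$$

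The components of $\psi$ will have the form $f-E_Pf$. To ensure (A.6), use continuous functions $f_j$ with $1\{|\ell_j|\le1\}\le f_j\le1\{|\ell_j|\le2\}$.

To ensure (A.7), we find $O_p(\delta^{-(p-1)})$ closed sets of $P$-measure less than $\frac12+\delta$, such that each slab $\{|\ell|\le1\}$ with $\|\ell\|=9$ lies in one of them. This suffices, because the indicator of such a set has a bounded continuous majorant with $P$-mean less than $\frac12+\delta$.

Apply Lemma 2, with $t=1$ and $\gamma=\frac14$, to the facets of $\{\|\ell\|\le9\}$. This gives $O_p(1)$ cells $\Delta$. If the closed set $\{\min_\Delta|\ell|\le1\}$ has measure less than $\frac12$, it serves for all $\ell\in\Delta$.

Otherwise, Lemma 2 provides a point $u_0$ with $|\ell(u_0)|\le2$ for all $\ell\in\Delta$. For such $\ell$, the function $\ell-\ell(u_0)$ has norm at least 7. Scale it down to a function $\ell'$ of norm 7. Then

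$$\ell'(u_0)=0,\qquad\{|\ell|\le1\}\subset\{|\ell'|\le3\}.$$

The set $\{\ell':\ell'(u_0)=0,\ \|\ell'\|=7\}$ is a union of at most $2p+2$ polytopes of dimension $p-1$. Apply Lemma 2 to each, with $t=3$ and $\gamma=\delta$. This gives $O_p(\delta^{-(p-1)})$ cells $\Delta'$. Since $7>6$, (A.8) shows that each closed set $\{\min_{\Delta'}|\ell'|\le3\}$ has measure less than $\frac12+\delta$. Each slab belonging to $\Delta$ lies in one of these sets.

In total at most $C_p\delta^{-(p-1)}$ functions are used. Any remaining components of $\psi$ are set to zero. ∎

### Proofs of Theorems 3 and 4

Define

$$a^*(P)=\min_L\frac{P(v\notin L)}{\operatorname{codim}L},$$

where $L$ runs over the proper subspaces of $\mathbb R^D$. The minimum is attained, because $P(v\in L)$ is upper semicontinuous on each Grassmannian. Taking $L=\{0\}$ shows that $a^*(P)\le1/D$.

Equation (3.1) has a positive definite solution if and only if $a<a^*(P)$. For $a<1/D$ this is the theorem of Kent and Tyler (1991), extended to general distributions by Dudley, Sidenko, and Wang (2009, Theorem 3 of the longer version). For $a\ge1/D$, multiplying by $\Sigma^{-1}$ and taking the trace shows that there is no solution.

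**Lemma 3.** *Let $X$ be a random positive semidefinite matrix, let $0<a<1$, and put $\Phi(S)=a^{-1}E[S:X]$.*

*(a) If $X$ is almost surely positive definite, then $\Phi$ has a positive definite fixed point.*

*(b) A positive definite fixed point is unique, and the iterates of $\Phi$ converge to it from every positive definite start.*

*(c) The fixed point equation is the stationarity condition of a geodesically convex function.*

*Proof.* (a) The map $\Phi$ is continuous and increasing. The matrix $\Phi(tI)/t$ tends to $a^{-1}I$ as $t\to0$, and to $0$ as $t\to\infty$. The iterates from a small multiple of $I$ therefore increase and are bounded. Their limit is a fixed point.

(b) After a congruence we may assume that $\Phi(I)=I$. Then no nonzero vector is almost surely annihilated by $X$. Comparing $t\lambda/(t+\lambda)$ with $t\lambda/(1+\lambda)$ at the eigenvalues $\lambda$ of $X$ gives

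$$\Phi(tI)<tI\quad(t>1),\qquad\Phi(tI)>tI\quad(t<1).$$

A fixed point $S$ with largest eigenvalue $t>1$ would satisfy $S\le\Phi(tI)<tI$, which is impossible. The smallest eigenvalue is treated likewise, so $S=I$. The iterates from $tI$ th are monotone and bounded, and hence converge to $I$. Any other starting value lies between two multiples of $I$, and monotonicity of $\Phi$ finishes the argument.

(c) The function is

$$E[\log\det(S+X)-\log\det(I+X)]-(1-a)\log\det S.$$

Along a geodesic $S=Ae^{tH}A^t$, with $H$ diagonal, the last term is affine in $t$. Expansion in principal minors writes $\det(S+X)$ as a sum of exponentials in $t$ with nonnegative coefficients. Its logarithm is convex. ∎

Since $\Sigma:vv^t=vv^t/(1+v^t\Sigma^{-1}v)$, parts (b) and (c) apply to (3.1). All three parts apply to (3.2). If (3.1) is solvable, then $P$ is not concentrated on a hyperplane. In that case

$$W=E_P\,\frac{zz^t}{1+z^t\Omega z}$$

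is positive definite, and (3.3) has the unique solution $\theta=W_{xx}^{-1}W_{xy}$.

Under an affine change $z\mapsto Cz$, we have $v(Cz)=Rv(z)$ and $J(Cz)C=RJ(z)$ for a nonsingular matrix $R$. Hence $\Sigma$, $\Omega$, $W$, and $L$ become $R\Sigma R^t$, $(C^{-1})^t\Omega C^{-1}$, $CWC^t$, and $RL$. This proves the equivariance statements.

The next lemma says how many directions of $\Sigma^{-1}$ must survive contamination.

**Lemma 4.** *Let $B$ be positive semidefinite with rank greater than $Dp/(p+k)$. Then $J(z)^tBJ(z)$ is positive definite for Lebesgue almost all $u$.*

*Proof.* The forms $c^tv$, with $c$ in the range of $B$, have a basis with distinct lexicographic leading monomials. Let $\mathcal E$ be the set of exponent vectors of these monomials. Its size is the rank of $B$.

Suppose that a nonzero vector $q$ is orthogonal to $\mathcal E$. The entries of each exponent sum to $k$, so $q_i\ne q_j$ for some $i,j$. An element of $\mathcal E$ is then determined by its other $p-1$ entries. This gives

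$$|\mathcal E|\le\binom{p-1+k}k=\frac{Dp}{p+k},$$

a contradiction.

Hence there are forms $f_1,\dots,f_{p+1}$ in the basis whose leading exponents $\alpha_1,\dots,\alpha_{p+1}$ are linearly independent. In $\det(z_j\,\partial f_i/\partial z_j)$, the coefficient of $z^{\alpha_1+\dots+\alpha_{p+1}}$ is a nonzero multiple of $\det(\alpha_{ij})$. So the Jacobian determinant of the $f_i$ is a nonzero form. It is nonzero for almost all $u$, and at those points $BJ(z)$ has full column rank. ∎

**Lemma 5.** *Let $F$ have a density, let $0<b<1$, and let*

$$\epsilon<\min\Big\{\frac12,\ \frac{(1-b)k}{p+k}\Big\}.$$

*The solutions $\theta$ of (3.1)–(3.3) are bounded over all $P\ge(1-\epsilon)F$ and all $a$ with $(1-b)a^*(P)\le a<a^*(P)$.*

*Proof.* Take any sequence $(P_n,a_n)$ of this kind, and write $E_n$ for $E_{P_n}$. It suffices to find a subsequence along which $\theta_n$ is bounded. Put $B_n=\Sigma_n^{-1}$, and pass to a subsequence with $B_n/\operatorname{tr}B_n\to B\ne0$. Let $\rho$ be the rank of $B$, and let $\Pi$ be the orthogonal projection on its range.

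*1. The rank is large.* Put

$$w_n=\frac{v^tB_nv}{1+v^tB_nv},\qquad e_n=\frac{B_n^{1/2}v}{|B_n^{1/2}v|},\qquad s_n=\frac{a_n}{a^*(P_n)}\in[1-b,1).$$

Equation (3.1) becomes

$$E_n[w_ne_ne_n^t]=a_nI.\tag{A.9}$$

Let $L_n$ attain $a^*(P_n)$. Taking the trace of (A.9) on the orthogonal complement of $B_n^{1/2}L_n$ gives

$$E_n[w_n1\{v\notin L_n\}]\ge a_n\operatorname{codim}L_n=s_nP_n(v\notin L_n).$$

Hence $E_n[(1-w_n)1\{v\notin L_n\}]\le1-s_n$. Since $F(v\in L_n)=0$, it follows that

$$(1-\epsilon)E_Fw_n\ge s_n-\epsilon .$$

Under $F$ we have $Bv\neq0$ almost surely, and so $|\Pi e_n|\to1$ almost surely. Taking the trace of (A.9) on the range of $B$ gives

$$a_n\rho\ge(1-\epsilon)E_F[w_n|\Pi e_n|^2]\ge s_n-\epsilon-o(1).$$

Because $a_n\le s_n/D$, we conclude that

$$\frac\rho D\ge1-\frac\epsilon{1-b}>\frac p{p+k}.$$

*2. The matrices $\Omega_n$ stay in a compact set.* The matrix $G_n(z)$ does not depend on the scale of $B_n$. By Lemma 4 it has a positive definite limit $F$-almost surely. Since $\epsilon<\frac12$, there are a constant $C$ and a fixed set of $(1-\epsilon)F$-measure $g>\frac12$ on which $C^{-1}I\le G_n\le CI$ for all $n$. Equation (3.2) now gives

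$$g\,(\Omega_n:C^{-1}I)\le\tfrac12\Omega_n\le g\,(\Omega_n:CI)+(1-g)\Omega_n.$$

Evaluating this at the eigenvectors of $\Omega_n$ shows that its eigenvalues lie in $[1/C',C']$, where $C'=C/(2g-1)$.

*3. The coefficients are bounded.* We have

$$(1-\epsilon)E_F\frac{zz^t}{1+C'|z|^2}\le W_n\le\Omega_n^{-1}\le C'I.$$

The left side is a fixed positive definite matrix. Therefore $\theta_n$ is bounded. ∎

For Theorem 3, take $b=k/(p+2k)$. Then $a=(1-b)/D$ and $(1-b)k/(p+k)=b<\frac12$. If $P\ge(1-\epsilon)F$ with $\epsilon<b$, then

$$a^*(P)\ge\frac{1-\epsilon}D>a\ge(1-b)a^*(P).$$

So a root exists and Lemma 5 applies. The remaining assertions follow from Lemma 3.

For Theorem 4, take $b=\frac14$, so that $(1-b)k/(p+k)=\frac12$. If $P\ge(1-\epsilon)F$, then $a^*(P)>0$. A root is obtained by letting $L$ attain $a^*(P)$ and putting $a=\frac34a^*(P)$. At any root, (3.5) gives $a\ge\frac34a^*(P)$ and (3.1) gives $a<a^*(P)$. Lemma 5 therefore applies to all roots. ∎

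### Proof of Corollary 1

The lower bounds are (2.2), and (2.3) with $d=p$. The upper bound for simple regression is Theorem 2.

For the right side of (2.4), take the smallest $k\ge1$ with $p+2k\ge p/(2\delta)$. Theorem 3 gives

$$\epsilon^*\ge\frac12-\frac p{2(p+2k)}\ge\frac12-\delta .$$

Also $p+2k\le p/(2\delta)+2\le p/\delta$. By (3.4),

$$N\le3\binom{p+2k}p\le3(e/\delta)^p.\qquad∎$$
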